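\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\trp}{\intercal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{The $\mathcal H_2$-optimal Control Problem of Monotone CSVIU Systems:\\
A Polynomial-Time Approximation Scheme under Symmetric Noise}
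\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives an approximation scheme for the $H_2$-optimal control of monotone CSVIU systems, those whose noise covariance is nondecreasing in the absolute value of each state and control coordinate. The noise has independent symmetric coordinates and the control weight is positive definite. The controller observes the past noise, or only the state if the noise is Gaussian. On any finite horizon, an explicit hierarchy of nonlinear controllers and lower bounds reaches relative error $O(1/k)$ within $k$ levels. The constant is absolute: it does not depend on the dimension, the horizon or the system matrices. Each level adds one copy of the plant and one layer of conditional expectations. Sampling them yields a policy within a factor $1+\epsilon$ of the optimal norm that uses $(NT/\epsilon)^{O(1/\epsilon)}$ arithmetic operations and noise samples, in dimension $N$ and on horizon $T$. If the associated Riccati equation has a stabilizing solution, the scheme extends to the discounted and long-run norms, with the discount horizon or a settling time in the role of $T$. Without monotonicity there is no polynomial-time approximation scheme, even on two stages, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
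\end{abstract}

\section{Introduction}

A model used for control design is usually trusted near one operating point, and less so away from it. The CSVIU approach (Control and State Variation Increase Uncertainty) of do Val and coworkers expresses this through a noise whose intensity grows with the absolute deviation of each state and control coordinate \cite{DVS,PND}. The absolute values produce the characteristic feature of the approach, a region in which the best action is to do nothing. They also take the problem out of the linear-quadratic class.

Do Val and Campos introduced discounted, counter-discounted and long-run $H_2$ measurements for these systems in \cite{DVC1}, and studied the corresponding control problems in \cite{DVC2}. Their calculus involves the expected future signs of the state. Under optimal control, these depend on the very law that is sought. The present paper asks whether an optimal cautious controller can be computed, to a guaranteed accuracy, when both the dimension and the horizon are large. Consider the system
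\begin{equation}\label{eq:theta}
\Theta:=\left\{
\begin{aligned}
&x_{t+1}=Ax_t+Bu_t+\bigl(\sigma_z+\bs\diag(|z_t|)\bigr)\varepsilon_t+\sigma\omega_t,\\
&z_t=Fx_t+Hu_t,\qquad y_t=Cx_t+Du_t,
\end{aligned}\right.
\end{equation}
with a given initial state $x_0\in\R^n$, control $u_t\in\R^m$, and $z_t,\varepsilon_t\in\R^\ell$. The usual CSVIU model has $z_t=(x_t,u_t)$. The following assumptions hold throughout, except that (c) is dropped in Section \ref{sec:hard}.

\begin{assumptions}\label{ass}\leavevmode
\begin{enumerate}
\item[(a)] The vectors $(\varepsilon_t,\omega_t)$ are i.i.d. Their coordinates are independent, symmetric and of variance one.
\item[(b)] $D^\trp D\succ0$.
\item[(c)] $\Theta$ is \emph{monotone}: the covariance of the noise term is nondecreasing in each $|z_{i,t}|$, in the semidefinite order.
\end{enumerate}
\end{assumptions}

Condition (c) says that variation does increase uncertainty, in every direction. If $a_i$ and $b_i$ are the $i$th columns of $\sigma_z$ and $\bs$, differentiation at $|z_{i,t}|=0$ gives $a_ib_i^\trp+b_ia_i^\trp\succeq0$. Hence $b_i=0$, or $a_i=c_ib_i$ with $c_i\ge0$, and these conditions are also sufficient. A term with $b_i=0$ can be absorbed into $\sigma\omega_t$, so we take
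\[
\sigma_z=\bs\diag(c),\qquad c\in[0,\infty)^\ell .
\]
Let $N$ be the largest of the dimensions of $x,u,z,y$ and $\omega$.

Controllers may randomize, by means of i.i.d.\ seeds $\zeta_t$ independent of the noise. The $\sigma$-algebra $\mathcal F_t$ is generated by the noise before time $t$ and the seeds up to time $t$. A process is \emph{adapted} if its value at each $t$ is $\mathcal F_t$-measurable and square integrable. The admissible controls are all the adapted ones. For Gaussian noise it suffices to observe the state, see Remark \ref{rem:state}. Given $T\ge1$, $\Phi\succeq0$ and any discount or counter-discount $\alpha>0$, set
\begin{equation}\label{eq:J}
J(u):=E\Bigl[\sum_{t=0}^{T-1}\alpha^t\|y_t\|_2^2+\alpha^Tx_T^\trp\Phi x_T\Bigr],
\qquad J^*:=\inf_uJ(u).
\end{equation}
On the infinite horizon, the Abel and Ces\`aro measurements are
\[
\mathcal E^\alpha(u):=\sum_{t\ge0}\alpha^tE\|y_t\|_2^2\quad(\alpha<1),
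\qquad
\mathcal P(u):=\limsup_{\kappa\to\infty}\frac1\kappa\sum_{t<\kappa}E\|y_t\|_2^2 .
\]
By an $H_2$-norm we mean the square root of any of these measurements. As in \cite{DVC1}, a control is \emph{stabilizing} for $\mathcal E^\alpha$ or $\mathcal P$ if the same measurement of the state is finite.

\paragraph{Approximation Schemes}
The aim is a policy whose norm is within a factor $1+\epsilon$ of the optimum, at a cost that is polynomial in $N$ and $T$ for each fixed $\epsilon$. We count arithmetic operations and comparisons on real numbers, together with random draws.

General methods do not provide this. Dynamic programming admits approximation schemes for scalar states \cite{HKLOS}, and a scalar model with control-dependent uncertainty is solved in \cite{SDO}. In higher dimension, the bounds for stochastic dual dynamic programming are exponential in $N$ \cite{Lan}. Scenario trees and sparse sampling are exponential in the horizon \cite{KMN,SN}. Multilevel Monte Carlo methods are polynomial for finite control sets and a fixed discount \cite{BJKK}. Iterations based on gradients or on the maximum principle \cite{JL,KSS,ZJ} avoid grids, but their guarantees depend on regularity constants of the data. Such constants are not uniformly bounded over the systems \eqref{eq:theta}, in which noise feeds back on its own intensity.

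The closest precedent is the work of Goldberg and Chen on optimal stopping \cite{GC}. They expand the optimal value in nested conditional expectations, with error $O(1/k)$ at depth $k$ for normalized payoffs, and then sample the expansion. We borrow that plan. Their expansion uses the pathwise minimum over stopping dates, and a different one is needed when the control moves the state and scales the noise.

The main results are Theorems \ref{thm:hierarchy} and \ref{thm:scheme}. The first constructs lower bounds $\Psi_k$ with
\[
\Psi_k\le J^*\le(1+5/k)\,\Psi_k ,
\]
together with controllers that converge to the optimal one, for every system satisfying Assumptions \ref{ass}. The second turns them into an approximation scheme whose cost does not depend on the numerical values of the data. To our knowledge, no guarantee of either kind was available for multidimensional CSVIU systems.

The proofs start from two classical tools: the Riccati equation for multiplicative noise \cite{Won}, and lower bounds from adjoint processes \cite{Bis} (see \cite{LY} for recent numerical dual methods). Two observations are added. First, the signs of a symmetric noise can be changed predictably. This removes a positivity constraint from the dual problem, so that a \emph{linear} backward recursion always gives a valid bound. Second, a simple update of the dual variables raises the bound by at least the squared distance from the current output to an output of energy at most $J^*$. The rate then follows as for the Frank--Wolfe method \cite{FW}.

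The material is arranged as follows. Section \ref{sec:energy} establishes the energy identities and the lower bounds. Section \ref{sec:hier} proves the improvement step in Proposition \ref{prop:step}, and then the two main theorems. It closes with the hardness of the nonmonotone problem. Section \ref{sec:infinite} treats the discounted and long-run norms in Corollaries \ref{cor:disc} and \ref{cor:long}, and Section \ref{sec:concl} concludes.

\section{Energy Measurements and Lower Bounds}\label{sec:energy}

For $U\succeq0$, write $\|w\|_U^2=w^\trp Uw$. The matrix $\Diag(U)$ is the diagonal part of $U$, and $U^\dagger$ is its pseudoinverse. Between vectors of $\R^\ell$, products, quotients, absolute values, signs and inequalities are taken coordinatewise, with $\sign(0)=1$ and $0/0=0$. We write $E_t$ for $E[\,\cdot\,|\mathcal F_t]$.

Let $\mathcal Z(U)=\Diag(\bs^\trp U\bs)$. Starting from $P_T=\alpha^T\Phi$, define for $t<T$
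\begin{equation}\label{eq:riccati}
\begin{aligned}
Z_t&=\mathcal Z(P_{t+1}),\qquad R_t=\alpha^tD^\trp D+B^\trp P_{t+1}B+H^\trp Z_tH,\\
K_t&=-R_t^{-1}\bigl(\alpha^tD^\trp C+B^\trp P_{t+1}A+H^\trp Z_tF\bigr),\\
P_t&=\alpha^tC^\trp C+A^\trp P_{t+1}A+F^\trp Z_tF-K_t^\trp R_tK_t .
\end{aligned}
\end{equation}
Completion of squares gives, for all $x$ and $u$,
\begin{equation}\label{eq:square}
\alpha^t\|Cx+Du\|_2^2+\|Ax+Bu\|_{P_{t+1}}^2+\|Fx+Hu\|_{Z_t}^2
=\|x\|_{P_t}^2+\|u-K_tx\|_{R_t}^2 .
\end{equation}
By induction, $P_t\succeq0$ and $R_t\succ0$. We describe a control by its \emph{offset} $v_t=u_t-K_tx_t$, and put $A_t=A+BK_t$ and $F_t=F+HK_t$. For $\R^\ell$-valued processes $a,a'$ and for offsets $v,v'$, set
\[
\ip a{a'}=E\sum_{t<T}a_t^\trp Z_ta'_t,\qquad
\ip v{v'}=E\sum_{t<T}v_t^\trp R_tv'_t .
\]
Both seminorms are written $\|\cdot\|$; offsets always carry the letter $v$. The vector $c$ is regarded as a constant process. Finally, let
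\[
d_t=\tr(\sigma^\trp P_{t+1}\sigma),\qquad
d=\|x_0\|_{P_0}^2+\sum_{t<T}d_t,\qquad
\Psi_0=d+\|c\|^2 .
\]

It is useful to treat the noise intensity as a second input $\xi$. The \emph{free trajectory} of an adapted pair $(v,\xi)$ is given by
\begin{equation}\label{eq:free}
x_{t+1}=A_tx_t+Bv_t+\bs(\xi_t\varepsilon_t)+\sigma\omega_t,\qquad z_t=F_tx_t+Hv_t ,
\end{equation}
with $y_t=Cx_t+D(K_tx_t+v_t)$. Its \emph{output} $Y$ is the vector that stacks $\alpha^{t/2}y_t$ for $t<T$ and $\alpha^{T/2}\Phi^{1/2}x_T$. We write $\|Y\|^2=E\|Y\|_2^2$.

\begin{lemma}\label{lem:energy}
Any two free trajectories satisfy
\begin{align}
\|Y\|^2&=d+\|v\|^2+\|\xi\|^2-\|z\|^2,\label{eq:energy}\\
\|Y-Y'\|^2&=\|v-v'\|^2+\|\xi-\xi'\|^2-\|z-z'\|^2.\label{eq:diff}
\end{align}
If $|\xi|\le c+|z|$, then
\begin{equation}\label{eq:zbound}
\|z\|^2\le T\bigl(\Psi_0+\|v\|^2+2\|c\|\,\|z\|\bigr).
\end{equation}
\end{lemma}

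\begin{proof}
Let $S_t=E[\sum_{j<t}\alpha^j\|y_j\|_2^2+\|x_t\|_{P_t}^2]$. We have
\[
E_t\|x_{t+1}\|_{P_{t+1}}^2=\|Ax_t+Bu_t\|_{P_{t+1}}^2+\|\xi_t\|_{Z_t}^2+d_t ,
\]
so \eqref{eq:square} gives
\begin{gather}
S_{t+1}-S_t=d_t+E\bigl[\|v_t\|_{R_t}^2+\|\xi_t\|_{Z_t}^2-\|z_t\|_{Z_t}^2\bigr],\label{eq:onestep}\\
E\|z_t\|_{Z_t}^2\le S_t+E\|v_t\|_{R_t}^2 .\label{eq:zstep}
\end{gather}
Summing \eqref{eq:onestep} proves \eqref{eq:energy}. The difference of two free trajectories is a free trajectory for $x_0=0$ and $\sigma=0$, which proves \eqref{eq:diff}. If $|\xi|\le c+|z|$, then \eqref{eq:onestep} bounds the right side of \eqref{eq:zstep} by $\Psi_0+\|v\|^2+2\ip c{|z|}$. Summing over $t$ proves \eqref{eq:zbound}.
\end{proof}

A \emph{sign process} is an adapted process $\tau$ with values in $\{-1,1\}^\ell$. The \emph{plant trajectory} of $(v,\tau)$ is the free trajectory determined recursively by $\xi_t=\tau_t(c+|z_t|)$. By \eqref{eq:energy}, its output satisfies
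\begin{equation}\label{eq:cost}
\|Y\|^2=\Psi_0+\|v\|^2+2\ip c{|z|}.
\end{equation}

\begin{lemma}\label{lem:sign}
Fix a sign process $\tau$ and put $\varepsilon^\circ_t=\tau_t\varepsilon_t$. The sequence $(\varepsilon^\circ,\omega,\zeta)$ has the same law and generates the same filtration as $(\varepsilon,\omega,\zeta)$. As $v$ varies, the plant trajectories of $(v,\tau)$ are exactly the admissible trajectories of $\Theta$ driven by $(\varepsilon^\circ,\omega)$. In particular, $\inf_v\|Y\|^2=J^*$ for every $\tau$.
\end{lemma}

\begin{proof}
Given $\mathcal F_t$, the vector $\tau_t$ is fixed. By Assumption \ref{ass}(a), the conditional law of $(\tau_t\varepsilon_t,\omega_t,\zeta_{t+1})$ is then the law of $(\varepsilon_t,\omega_t,\zeta_{t+1})$. The original noise is recovered recursively from $\varepsilon_t=\tau_t\varepsilon_t^\circ$, so the filtrations agree. With $\xi=\tau(c+|z|)$, equation \eqref{eq:free} is \eqref{eq:theta} with noise $\varepsilon^\circ$ and control $u_t=K_tx_t+v_t$.
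\end{proof}

\begin{remark}
For an uncontrolled system started at the origin, $\Psi_0$ is the energy given by \cite[Lemma 2.1]{DVC1}. By \eqref{eq:cost}, it is in general only a lower bound. For instance, if $x_{t+1}=(1+|x_t|)\varepsilon_t$ with $\varepsilon_t=\pm1$ and $x_0=0$, the terminal energy is $Ex_T^2=T^2$, whereas $\Psi_0=T$. The discrepancy comes from a term in that proof that multiplies the noise by the sign of the next state and need not have mean zero. No result of \cite{DVC1,DVC2} is used here.
\end{remark}

\subsection{Certificates}

\begin{definition}
A \emph{certificate} consists of adapted $\R^\ell$-valued processes $\mu$ and $q$, an adapted offset $v$, and a number $\gamma$, such that $|\mu|\le c+|q|$ and
\begin{equation}\label{eq:cert}
\ip\mu{z'}=\gamma-\ip v{v'}+\ip q{\xi'}
\end{equation}
for the free trajectory of every adapted pair $(v',\xi')$. Its \emph{value} is
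\begin{equation}\label{eq:value}
\Psi=\Psi_0+2\gamma+2\ip c{|q|}-\|v\|^2 .
\end{equation}
\end{definition}

The zero certificate has value $\Psi_0$. No sign is prescribed for $q$, and Lemma \ref{lem:sign} is what makes this possible.

\begin{lemma}\label{lem:lower}
Let $(\mu,q,v,\gamma)$ be a certificate of value $\Psi$. For every adapted $v'$, the plant trajectory of $(v',\sign q)$ satisfies
\begin{equation}\label{eq:lower}
\|Y'\|^2\ge\Psi+\|v'-v\|^2+2\ip{c+|q|-|\mu|}{|z'|}.
\end{equation}
Hence $\Psi\le J^*$. If $\Psi\ge0$, then also $\|v\|\le2\sqrt{J^*}$.
\end{lemma}

\begin{proof}
Here $\ip q{\xi'}=\ip{|q|}{c+|z'|}$. Since $\ip\mu{z'}\le\ip{|\mu|}{|z'|}$, identity \eqref{eq:cert} yields
\[
\ip c{|z'|}\ge\gamma-\ip v{v'}+\ip c{|q|}+\ip{c+|q|-|\mu|}{|z'|}.
\]
Substitution in \eqref{eq:cost} gives \eqref{eq:lower}. By Lemma \ref{lem:sign}, $\|Y'\|^2$ can be taken arbitrarily close to $J^*$, so $\Psi\le J^*$. If $\Psi\ge0$, then $\|v'-v\|\le\|Y'\|$. Also $\|v'\|\le\|Y'\|$ by \eqref{eq:cost}, and the last assertion follows.
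\end{proof}

Certificates can be produced by a linear recursion along each sample path. Let $\tau$ be a sign process and let $s$ be adapted with values in $[-1,1]^\ell$. Set $\lambda_T=0$ and
\begin{equation}\label{eq:lambda}
\lambda_t=A_t^\trp\lambda_{t+1}
+F_t^\trp\Bigl(s_t\bigl[Z_tc+\tau_t\varepsilon_t(\bs^\trp\lambda_{t+1})\bigr]\Bigr).
\end{equation}
This process is not adapted. From it we form the adapted processes
\begin{align}
h_t&=E_t[\lambda_{t+1}],& q_t&=Z_t^\dagger E_t\bigl[\varepsilon_t(\bs^\trp\lambda_{t+1})\bigr],\label{eq:hq}\\
\mu_t&=s_t(c+\tau_tq_t),& v_t&=-R_t^{-1}\bigl(B^\trp h_t+H^\trp Z_t\mu_t\bigr),\label{eq:muv}
\end{align}
and the number
\begin{equation}\label{eq:gamma}
\gamma=E[\lambda_0]^\trp x_0+\sum_{t<T}E[\lambda_{t+1}^\trp\sigma\omega_t].
\end{equation}

\begin{lemma}\label{lem:adjoint}
For every $w\in\R^n$ and $t\le T$,
\begin{equation}\label{eq:var}
E_t\bigl[(w^\trp\lambda_t)^2\bigr]\le T\|c\|^2\,\|w\|_{P_t}^2 .
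\end{equation}
Moreover, $(\mu,q,v,\gamma)$ is a certificate, called the certificate of $(s,\tau)$.
\end{lemma}

\begin{proof}
Put $w_t=w$ and $w_{j+1}=A_jw_j+\bs(\tau_j\varepsilon_js_j(F_jw_j))$ for $j\ge t$. By \eqref{eq:lambda},
\[
\lambda_j^\trp w_j-\lambda_{j+1}^\trp w_{j+1}=c^\trp Z_j\bigl(s_j(F_jw_j)\bigr).
\]
Summation and the Cauchy--Schwarz inequality give $(w^\trp\lambda_t)^2\le\|c\|^2\sum_{j=t}^{T-1}\|F_jw_j\|_{Z_j}^2$. Since $|s|\le1$, identity \eqref{eq:square} with $u=K_jw_j$ gives
\[
E_j\|w_{j+1}\|_{P_{j+1}}^2\le\|A_jw_j\|_{P_{j+1}}^2+\|F_jw_j\|_{Z_j}^2\le\|w_j\|_{P_j}^2 .
\]
Thus $E_t\|F_jw_j\|_{Z_j}^2\le\|w\|_{P_t}^2$, which proves \eqref{eq:var}. In particular, $\lambda$ is square integrable, and $h,q,\mu,v$ are bounded.

If the $i$th diagonal entry of $Z_t$ vanishes, then $b_i^\trp\lambda_{t+1}=0$ by \eqref{eq:var}. Therefore $Z_tq_t=E_t[\varepsilon_t(\bs^\trp\lambda_{t+1})]$ in all coordinates, and $E_t\lambda_t=A_t^\trp h_t+F_t^\trp Z_t\mu_t$. For any free trajectory it follows that
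\begin{align*}
E\bigl[\lambda_t^\trp x'_t-\lambda_{t+1}^\trp x'_{t+1}\bigr]
&=E\bigl[\mu_t^\trp Z_tF_tx'_t-h_t^\trp Bv'_t-q_t^\trp Z_t\xi'_t-\lambda_{t+1}^\trp\sigma\omega_t\bigr]\\
&=E\bigl[\mu_t^\trp Z_tz'_t+v_t^\trp R_tv'_t-q_t^\trp Z_t\xi'_t-\lambda_{t+1}^\trp\sigma\omega_t\bigr].
\end{align*}
Summing over $t$ gives \eqref{eq:cert}. The inequality $|\mu|\le c+|q|$ is immediate from \eqref{eq:muv}.
\end{proof}

\section{The Controller Hierarchy and the Approximation Scheme}\label{sec:hier}

A certificate proposes a controller, namely its offset. The trajectory of that controller is then used to improve the certificate. We allow the certificate to be known only approximately, as sampling will require.

Let $(\tilde\mu,\tilde q,\tilde v)$ be adapted, with $|\tilde\mu|\le c+|\tilde q|$. The \emph{improvement step} is the following.
\begin{enumerate}
\item[i)] Put $\tau=\sign\tilde q$, and let $z$ and $Y$ belong to the plant trajectory of $(\tilde v,\tau)$.
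\item[ii)] Put
\begin{equation}\label{eq:slope}
s=\frac{\tilde\mu+z}{c+|\tilde q|+|z|}\in[-1,1]^\ell .
\end{equation}
\item[iii)] Let $(\mu^+,q^+,v^+,\gamma^+)$ be the certificate of $(s,\tau)$, and let $\Psi^+$ be its value.
\end{enumerate}

\begin{proposition}\label{prop:step}
Let $(\mu,q,v,\gamma)$ be a certificate of value $\Psi\ge0$. Suppose that $\|\tilde\mu-\mu\|$, $\|\tilde q-q\|$ and $\|\tilde v-v\|$ are at most $\eta\sqrt{J^*}$, where $0\le\eta\le1$. Then $0\le\Psi^+\le J^*$, the number $\Delta=\Psi^+-\Psi+30T\eta J^*$ is nonnegative, and
\begin{equation}\label{eq:step}
\|Y\|\le\sqrt{\Psi^+}+\sqrt\Delta .
\end{equation}
\end{proposition}

\begin{proof}
Consider the free trajectory with offset $v^+$ and intensity determined recursively by $\hat\xi=\tau(c+s\hat z)$. Let $\hat Y$ be its output. We show that $\|\hat Y\|^2\le\Psi^+$ and $\|Y-\hat Y\|^2\le\Delta$. All the assertions then follow from the triangle inequality and Lemma \ref{lem:lower}. Set
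\[
\hat\Psi=\Psi_0+\|v^+\|^2+2\ip c{s\hat z}.
\]

[\emph{The new certificate}]. Apply \eqref{eq:cert} for the new certificate to this trajectory. As $\mu^+=s(c+\tau q^+)$, it reads
\[
\ip{c+\tau q^+}{s\hat z}=\gamma^+-\|v^+\|^2+\ip{\tau q^+}{c+s\hat z}.
\]
Hence $\ip c{s\hat z}\le\gamma^+-\|v^+\|^2+\ip c{|q^+|}$, that is, $\hat\Psi\le\Psi^+$. By \eqref{eq:energy},
\begin{equation}\label{eq:hatY}
\|\hat Y\|^2=\hat\Psi+\|s\hat z\|^2-\|\hat z\|^2\le\hat\Psi\le\Psi^+ .
\end{equation}

[\emph{The old certificate}]. Apply \eqref{eq:cert} for the old certificate to the same trajectory. Since $\tau\tilde q=|\tilde q|$, it can be written as
\[
\ip{\tilde\mu}{\hat z}=\gamma-\ip v{v^+}+\ip c{|q|}+\ip{|\tilde q|}{s\hat z}+r,
\]
where
\[
r=\ip{\tilde\mu-\mu}{\hat z}+\ip{q-\tilde q}{\hat\xi}+\ip{|\tilde q|-|q|}c .
\]
On the other hand, \eqref{eq:slope} says that $\tilde\mu=s(c+|\tilde q|+|z|)-z$, also where the denominator vanishes. Thus
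\[
\ip{\tilde\mu}{\hat z}=\ip{c+|\tilde q|}{s\hat z}-X,
\qquad X:=\ip z{\hat z}-\ip{|z|}{s\hat z}.
\]
Comparing the two expressions gives $\ip c{s\hat z}=\gamma+\ip c{|q|}-\ip v{v^+}+X+r$, and so
\[
\hat\Psi=\Psi+\|v-v^+\|^2+2X+2r .
\]
The same term $X$ appears in \eqref{eq:diff}, because $\xi-\hat\xi=\tau(|z|-s\hat z)$:
\[
\|Y-\hat Y\|^2=\|\tilde v-v^+\|^2+2X+\|s\hat z\|^2-\|\hat z\|^2\le\|\tilde v-v^+\|^2+2X .
\]
Eliminating $X$ and using $\hat\Psi\le\Psi^+$, we obtain
\begin{equation}\label{eq:gain}
\|Y-\hat Y\|^2\le\Psi^+-\Psi+2|r|+\|\tilde v-v^+\|^2-\|v-v^+\|^2 .
\end{equation}

[\emph{The errors}]. Let $\nu=\sqrt{J^*}$, so that $\|c\|^2\le\Psi_0\le\nu^2$. Both certificates have nonnegative value, the new one by \eqref{eq:hatY}. Lemma \ref{lem:lower} gives $\|v\|,\|v^+\|\le2\nu$. By \eqref{eq:zbound}, $\|\hat z\|^2\le T(5\nu^2+2\nu\|\hat z\|)$, whence $\|\hat z\|\le4T\nu$. Therefore
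\[
|r|\le2\eta\nu\bigl(\|\hat z\|+\|c\|\bigr)\le10T\eta\nu^2,
\qquad
\|\tilde v-v^+\|^2-\|v-v^+\|^2\le9\eta\nu^2 ,
\]
and the right side of \eqref{eq:gain} is at most $\Delta$.
\end{proof}

Inequality \eqref{eq:step} says that either the current controller is nearly optimal or the lower bound rises appreciably. The next lemma extracts a rate from this.

\begin{lemma}\label{lem:rate}
Let $\delta\ge0$. Suppose that, for all $j\ge0$, one has $0\le\Psi_j\le J^*\le J_j$, $\Delta_j:=\Psi_{j+1}-\Psi_j+\delta J^*\ge0$ and $\sqrt{J_j}\le\sqrt{\Psi_{j+1}}+\sqrt{\Delta_j}$. Then, for $k\ge1$,
\[
J^*-\Psi_k\le\Bigl(\frac5{k+5}+k\delta\Bigr)J^*,
\qquad
\frac1k\sum_{j=k}^{2k-1}J_j\le\Bigl(1+\sqrt{5/k^2+2\delta}\Bigr)^2J^* .
\]
\end{lemma}

\begin{proof}
The case $J^*=0$ is trivial, so normalize $J^*=1$ and put $e_j=1-\Psi_j$. Then $\sqrt{\Delta_j}\ge1-\sqrt{1-e_{j+1}}\ge e_{j+1}/2$. With $\phi(e)=e+e^2/4$, this means $\phi(e_{j+1})\le e_j+\delta$. The numbers $g_j=5/(j+5)$ satisfy $e_0\le g_0$, and $\phi(g_{j+1})\ge g_j$ because $5(j+5)\ge4(j+6)$. If $e_j\le g_j+j\delta$, then
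\[
\phi(e_{j+1})\le g_j+(j+1)\delta\le\phi\bigl(g_{j+1}+(j+1)\delta\bigr).
\]
As $\phi$ is increasing on $[0,\infty)$, the first bound follows by induction. The mean of $\Delta_k,\dots,\Delta_{2k-1}$ is at most $e_k/k+\delta\le5/k^2+2\delta$. The second bound follows from $\sqrt{J_j}\le1+\sqrt{\Delta_j}$ and Minkowski's inequality.
\end{proof}

The \emph{exact hierarchy} starts from the zero certificate at level $0$. Given the certificate $(\mu^k,q^k,v^k,\gamma^k)$ of value $\Psi_k$, apply the improvement step to $(\mu^k,q^k,v^k)$. This defines $\tau^k$, a plant trajectory with state $x^k$, the process $s^k$, and the certificate of level $k+1$. All levels are built on the same noise $(\varepsilon,\omega)$.

By induction on $k$ and the Markov property, $\mu^k_t$, $q^k_t$ and $v^k_t$ are functions of $t$ and $x^0_t,\dots,x^{k-1}_t$. Level $k$ therefore defines a controller $u^k$ that contains $k$ copies of the plant. It applies
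\[
u^k_t=K_tx_t+v^k_t(x^0_t,\dots,x^{k-1}_t).
\]
It then reads the plant noise $(\varepsilon^\circ_t,\omega_t)$, and advances its copies with $\varepsilon_t=\tau^k_t\varepsilon^\circ_t$ and $\omega_t$. By Lemma \ref{lem:sign}, the plant follows the trajectory $x^k$. In the next statement, $v[u]$ denotes the offset of a control $u$, and all controls act on the same plant noise.

\begin{theorem}[Uniform convergence of the hierarchy]\label{thm:hierarchy}
Under Assumptions \ref{ass}, the following hold for every $T\ge1$, $\alpha>0$, $\Phi\succeq0$, $x_0\in\R^n$ and $k\ge1$.
\begin{enumerate}
\item[i)] The sequence $(\Psi_k)$ is nondecreasing, and $\Psi_k\le J^*\le(1+5/k)\Psi_k$.
\item[ii)] $\frac1k\sum_{j=k}^{2k-1}J(u^j)\le(1+\sqrt5/k)^2J^*$.
\item[iii)] There is a unique optimal control $u^*$, and $\|v[u^k]-v[u^*]\|^2\le5J^*/(k+5)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{prop:step} applies at every level with $\eta=0$. Together with Lemma \ref{lem:rate} for $\delta=0$, it gives (i), (ii) and $J(u^k)\to J^*$. By Lemmas \ref{lem:sign} and \ref{lem:lower}, every admissible $u$ satisfies
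\begin{equation}\label{eq:dist}
\|v[u]-v[u^k]\|^2\le J(u)-\Psi_k .
\end{equation}
Taking $u=u^j$ shows that $(v[u^k])$ is a Cauchy sequence. As $R_t\succ0$, it converges to an adapted offset, that of a control $u^*$. For two trajectories of $\Theta$ we have $|\xi-\xi'|\le|z-z'|$, so \eqref{eq:diff} gives $\|Y-Y'\|\le\|v-v'\|$. Hence $J(u^*)=\lim J(u^k)=J^*$. Applying \eqref{eq:dist} to any optimal control proves uniqueness and the bound in (iii).
\end{proof}

\begin{remark}[Inaction]
Along the optimal trajectory, \eqref{eq:lower} also gives
\[
2\ip{c+|q^k|-|\mu^k|}{|z^*|}\le5J^*/(k+5).
\]
Thus a coordinate of $z^*$ must be small, on average, where the constraint on $\mu^k$ is slack. For the control coordinates, this is how the hierarchy detects the inaction region.
\end{remark}

\subsection{The Sampled Controller}

Fix an integer $M\ge1$. The \emph{sampled hierarchy} starts from $\tilde\mu^0=\tilde q^0=0$ and $\tilde v^0=0$. At each level $j$, parts (i) and (ii) of the improvement step produce $\tau^j,x^j,s^j$ from $(\tilde\mu^j,\tilde q^j,\tilde v^j)$. Once levels $0,\dots,j$ have been evaluated at time $t$, level $j+1$ is evaluated at that time as follows.
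\begin{enumerate}
\item[1.] Simulate $M$ independent continuations of levels $0,\dots,j$ up to time $T$. Each starts from the current values, and uses fresh noise at times $\ge t$ and fresh seeds at times $>t$.
\item[2.] On each continuation, compute $\lambda_{t+1}$ from \eqref{eq:lambda} with $(s,\tau)=(s^j,\tau^j)$.
\item[3.] Replace the expectations in \eqref{eq:hq} by sample means, to obtain $\tilde h^{j+1}_t$ and $\tilde q^{j+1}_t$. Insert these in \eqref{eq:muv} to obtain $\tilde\mu^{j+1}_t$ and $\tilde v^{j+1}_t$.
\end{enumerate}
Different levels draw their samples from independent parts of the seed $\zeta_t$. A level is run on the plant in the same way as before.

\begin{theorem}[Approximation scheme]\label{thm:scheme}
Suppose that Assumptions \ref{ass} hold. Let $k\ge1$ and $M=900NT^4k^4$. Let $u$ be the policy that draws $j$ uniformly from $\{k,\dots,2k-1\}$ and then runs level $j$ of the sampled hierarchy. Then
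\[
\sqrt{J(u)}\le(1+3/k)\sqrt{J^*}.
\]
After $O(TN^3)$ operations for \eqref{eq:riccati}, each decision takes $O\bigl(N^2(3MT)^{2k-1}\bigr)$ operations and draws. In particular, for $0<\epsilon\le1/2$, a norm within a factor $1+\epsilon$ of the optimum is attained at total cost $(NT/\epsilon)^{O(1/\epsilon)}$. All implied constants are absolute.
\end{theorem}

\begin{proof}
Let $(\mu,q,v,\gamma)$ be the exact certificate of the \emph{sampled} pair $(s^j,\tau^j)$, and let $\Psi_{j+1}$ be its value. It serves only in the analysis. We compare it with the sampled processes of level $j+1$, omitting the superscript.

The process $\lambda$ does not depend on the seeds of levels above $j$. Given the past noise and the seeds of levels $0,\dots,j$ up to time $t$, the estimates $\tilde h_t$ and $\tilde q_t$ are therefore means of $M$ i.i.d.\ variables with expectations $h_t$ and $q_t$. Since $\varepsilon_t$ is $\mathcal F_{t+1}$-measurable, \eqref{eq:var} gives
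\[
E_t\bigl[\varepsilon_{i,t}^2(b_i^\trp\lambda_{t+1})^2\bigr]\le T\|c\|^2(Z_t)_{ii}.
\]
Summing over $i$ and $t$, we find
\[
\|\tilde\mu-\mu\|^2\le\|\tilde q-q\|^2\le NT^2\|c\|^2/M .
\]
Each column $w$ of $BR_t^{-1/2}$ has $\|w\|_{P_{t+1}}\le1$, so \eqref{eq:var} likewise gives
\[
E\sum_{t<T}\|R_t^{-1}B^\trp(\tilde h_t-h_t)\|_{R_t}^2\le NT^2\|c\|^2/M .
\]
Moreover, $H^\trp Z_tH\preceq R_t$ implies $\|R_t^{-1}H^\trp Z_ta\|_{R_t}\le\|a\|_{Z_t}$ for all $a\in\R^\ell$. Hence $\|\tilde v-v\|\le2T\sqrt{N/M}\,\|c\|$.

By construction, $|\tilde\mu|\le c+|\tilde q|$. Since $\|c\|^2\le J^*$, Proposition \ref{prop:step} applies inductively at every level, with
\[
\eta=2T\sqrt{N/M}=\frac1{15Tk^2}.
\]
The same $\eta$ serves at all levels, because each exact certificate is defined from the sampled level below it. Lemma \ref{lem:rate} with $\delta=30T\eta=2/k^2$ now gives $J(u)\le(1+3/k)^2J^*$.

It remains to count operations. One time step of level $0$, or one step of \eqref{eq:lambda}, costs $O(N^2)$. One time step of levels $0,\dots,j+1$ consists of at most $1+MT$ time steps of levels $0,\dots,j$, and $O(MTN^2)$ further operations. By induction, one time step of levels $0,\dots,j$ costs $O(N^2(3MT)^j)$. The last assertion follows with $k=\lceil3/\epsilon\rceil$.
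\end{proof}

\begin{corollary}[The optimal norm]\label{cor:value}
Under Assumptions \ref{ass}, $(19NT^2k)^2$ independent simulations of the policy in Theorem \ref{thm:scheme} yield an estimate $\hat J$ with $E|\hat J-J^*|\le17J^*/k$.
\end{corollary}

\begin{proof}
In each simulation, record $\tilde V=\sum_t\|\tilde v_t\|_{R_t}^2$ and $W=\sum_tc^\trp Z_t|z_t|$ for the chosen level. Let $\hat J$ be the sample mean of $\Psi_0+\tilde V+2W$. By \eqref{eq:cost}, $E\hat J=J(u)\in[J^*,(1+15/k)J^*]$.

Define $V$ like $\tilde V$, with the offset $v$ of the exact certificate. Then
\[
E|\tilde V-V|\le\|\tilde v-v\|\bigl(\|\tilde v\|+\|v\|\bigr)\le5\eta J^*\le J^*/(3k).
\]
The conditional second-moment bounds in the last proof give $\|v_t\|_{R_t}\le3\sqrt{NT}\|c\|$, so $V\le9NT^2J^*$. Since $\|\tilde v\|\le3\sqrt{J^*}$, inequality \eqref{eq:zbound} gives $(EW^2)^{1/2}\le\|c\|\|z\|\le5TJ^*$. Thus $V+2W$ has standard deviation at most $19NT^2J^*$. Consequently $E|\hat J-E\hat J|\le J^*/k+2J^*/(3k)$, and the result follows.
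\end{proof}

\begin{remark}[State feedback]\label{rem:state}
The increment $x_{t+1}-Ax_t-Bu_t$ equals $\Gamma_t\chi_t$, where $\chi_t$ stacks the plant noises and $\Gamma_t$ is a known function of $z_t$. If the noise is Gaussian, the controller can draw an independent standard Gaussian vector $\chi'_t$ and use
\[
\Gamma_t^\dagger(x_{t+1}-Ax_t-Bu_t)+(I-\Gamma_t^\dagger\Gamma_t)\chi'_t
\]
in place of $\chi_t$. Given the past, this vector is standard Gaussian, and it produces the same increment. The guarantees on the norm then hold with state observations alone, at $O(N^3)$ further operations per step.
\end{remark}

\subsection{The Role of Monotonicity}\label{sec:hard}

One might hope to replace Assumption \ref{ass}(c) by a sign condition on the operator $\mathcal W(U)=\Diag(\bs^\trp U\sigma_z+\sigma_z^\trp U\bs)$ of \cite{DVC1}. The next result rules this out, in the usual Turing model of computation.

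\begin{proposition}\label{prop:hard}
Consider systems \eqref{eq:theta} with integer data, $z=(x,u)$, Gaussian noise, $D^\trp D\succ0$, $T=2$, $\alpha=1$, and $\mathcal W(P_1),\mathcal W(P_2)\succeq0$. There is $\epsilon_0>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm implements a control with $J(u)\le(1+\epsilon_0)J^*$ for all such systems.
\end{proposition}

\begin{proof}
Take a cubic graph on $m$ vertices, with edge set $\mathcal G$. To each vertex $i$, attach a control $u_i$ and three states, initially zero:
\[
x^\pm_{i,t+1}=(|u_{i,t}|\pm1)\varepsilon_{i,t},\qquad
\bar x_{i,t+1}=(12+|x^-_{i,t}|)\varepsilon'_{i,t},
\]
where $\varepsilon$ and $\varepsilon'$ are independent. The running cost is $\|x^+\|_2^2+\|u\|_2^2+\sum_{ij\in\mathcal G}(u_i+u_j)^2$, and the terminal cost is $\|\bar x\|_2^2$. Then $P_2$ and $P_1$ are the coordinate projections onto $\bar x$ and onto $(x^+,x^-)$. It follows that $\mathcal W(P_2)\succeq0$ and $\mathcal W(P_1)=0$.

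The control at time $1$ is best set to zero. The cost of a first control $u$ is then
\[
f(u)=3\|u\|_2^2+\sum_{ij\in\mathcal G}(u_i+u_j)^2
+24\sqrt{2/\pi}\sum_i\bigl||u_i|-1\bigr|+146m .
\]
The first two terms form a convex function. Its partial derivatives at the point $\sign u$ are at most $18<24\sqrt{2/\pi}$ in modulus. As $|u_i-\sign u_i|=||u_i|-1|$, we get
\[
f(u)\ge f(\sign u)=149m+4\,\#\{\text{edges not cut by }\sign u\}.
\]
Thus $J^*\le155m$, and $J^*$ is attained at a maximum cut, which has at least $3m/4$ edges. A control with $J(u)\le(1+\epsilon_0)J^*$ therefore yields a cut with expected relative error at most $52\epsilon_0$. Maximum cut on cubic graphs is NP-hard to approximate within some fixed relative error \cite{AK}. Markov's inequality completes the proof.
\end{proof}

\section{Abel and Ces\`aro Means and the Infinite Horizon}\label{sec:infinite}

In this section $0<\alpha\le1$, and we assume that the algebraic Riccati equation has a \emph{stabilizing solution}. This means that some $P\succeq0$ and $K$ solve \eqref{eq:riccati} with $P_t=\alpha^tP$ and $K_t=K$ for all $t\ge0$, and that the linear-positive operator
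\[
\mathcal L^\alpha(U)=\alpha\bigl[(A+BK)^\trp U(A+BK)+(F+HK)^\trp\mathcal Z(U)(F+HK)\bigr]
\]
has spectral radius less than one. We use the finite-horizon problem with $\Phi=P$. Relations \eqref{eq:square}, \eqref{eq:onestep} and \eqref{eq:zstep} now hold for all $t\ge0$.

Choose $U=\sum_{j\ge0}(\mathcal L^\alpha)^j(I)\succ0$, so that $\mathcal L^\alpha(U)\preceq\rho^2U$ for some $\rho<1$. For any admissible control, Minkowski's inequality shows that $\vartheta_t=\alpha^{t/2}(E\|x_t\|_U^2)^{1/2}$ satisfies
\begin{equation}\label{eq:stab}
\vartheta_{t+1}\le\rho\,\vartheta_t+C_0\,\alpha^{t/2}\bigl(1+(E\|v_t\|_2^2)^{1/2}\bigr),
\end{equation}
where $C_0$ depends on the system. This is used only to check stability.

\begin{corollary}[The discounted $H_2$-norm]\label{cor:disc}
Suppose that Assumptions \ref{ass} hold, that $\alpha<1$, and that a stabilizing solution exists. Let
\[
T=\Bigl\lceil\frac2{1-\alpha}\log\frac{2k}{1-\alpha}\Bigr\rceil .
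\]
Let $u$ follow the policy of Theorem \ref{thm:scheme} for $t<T$, and let $u_t=Kx_t$ afterwards. Then $u$ is stabilizing, and every stabilizing control $u'$ satisfies
\[
\sqrt{\mathcal E^\alpha(u)}\le(1+4/k)\sqrt{\mathcal E^\alpha(u')}.
\]
\end{corollary}

\begin{proof}
Stability follows from \eqref{eq:stab}. Along any trajectory of $\Theta$, the sequence $S_t$ is nondecreasing by \eqref{eq:onestep}. For a stabilizing control it converges to $\mathcal E^\alpha$, so $\mathcal E^\alpha(u')\ge J^*$.

Put $\beta_t^2=d_t+\|c\|_{Z_t}^2=\alpha^t\beta_0^2$, and note that $\beta_0^2\le\Psi_0\le J^*$. Under $u$, the offset vanishes for $t\ge T$. For such $t$, \eqref{eq:onestep} and \eqref{eq:zstep} give $S_{t+1}\le S_t+\beta_t^2+2\beta_t\sqrt{S_t}$, that is, $\sqrt{S_{t+1}}\le\sqrt{S_t}+\beta_t$. Hence
\[
\sqrt{\mathcal E^\alpha(u)}\le\sqrt{S_T}+\frac{\alpha^{T/2}\beta_0}{1-\sqrt\alpha}
\le\Bigl(1+\frac3k\Bigr)\sqrt{J^*}+\frac1k\sqrt{J^*}.\qedhere
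\]
\end{proof}

For the long-run norm, write $\mathcal L=\mathcal L^1$. By \eqref{eq:square}, $\mathcal L(P)\preceq P$. The matrices $\mathcal L^t(P)$ thus vanish on the kernel of $P$, and they tend to zero. Hence there is a \emph{settling time} $T_0\ge1$ with $\mathcal L^{T_0}(P)\preceq P/4$.

\begin{corollary}[The long-run $H_2$-norm]\label{cor:long}
Suppose that Assumptions \ref{ass} hold, that $\alpha=1$, and that a stabilizing solution exists, with settling time $T_0$. Divide time into blocks of length $T=(4kT_0)^2$. In each block, run the policy of Theorem \ref{thm:scheme} on a copy of $\Theta$ that starts at zero and is driven by the plant noise. With $v_t$ its offset, apply $u_t=Kx_t+v_t$ to the plant. Then $\sup_tE\|x_t\|_2^2<\infty$, and every stabilizing control $u'$ satisfies
\[
\sqrt{\mathcal P(u)}\le(1+7/k)\sqrt{\mathcal P(u')}.
\]
\end{corollary}

\begin{proof}
The moments $E\|v_t\|_2^2$ are periodic, so \eqref{eq:stab} bounds the state. Let $J^*(x)$ be the optimal cost on horizon $T$ from the initial state $x$.

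[\emph{Lower bound}]. Build the exact hierarchy for the initial state $0$, with values $\Psi_j$. By \eqref{eq:gamma}, the processes of level $j\ge1$ also form a certificate for the initial state $x$, of value $\Psi_j+\|x\|_P^2+2E[\lambda_0]^\trp x$. Reversing the signs of the state, control and noise shows that $J^*(-x)=J^*(x)$. Average the lower bounds for $x$ and $-x$, and let $j\to\infty$. This gives
\[
J^*(x)\ge J^*(0)+\|x\|_P^2 .
\]
Apply this inequality under $u'$, conditionally at the start of each of $j$ consecutive blocks. The result is
\[
\sum_{t<jT}E\|y_t\|_2^2+E\|x_{jT}\|_P^2\ge jJ^*(0).
\]
The state has finite power under $u'$, so $E\|x_{jT}\|_P^2$ is bounded along a subsequence. Hence $\mathcal P(u')\ge J^*(0)/T$.

[\emph{Upper bound}]. Let $\bar J\le(1+3/k)^2J^*(0)$ be the cost \eqref{eq:J} of the copy in one block, and put $\theta_j=(E\|x_{jT}\|_P^2)^{1/2}$ under $u$. Count time from the start of block $j$. Mark the variables of the copy with a bar, and put $w_t=x_t-\bar x_t$. The two offsets agree, so
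\[
w_{t+1}=(A+BK)w_t+\bs\bigl((|z_t|-|\bar z_t|)\varepsilon_t\bigr),
\qquad z_t-\bar z_t=(F+HK)w_t .
\]
Thus $E\|w_{t+1}\|_Q^2\le E\|w_t\|_{\mathcal L(Q)}^2$ for every $Q\succeq0$. With \eqref{eq:square}, this yields
\[
E\|z_t-\bar z_t\|_{\mathcal Z(P)}^2\le E\|w_t\|_P^2\le4^{-\lfloor t/T_0\rfloor}\theta_j^2 .
\]
As $E\|\bar x_T\|_P^2\le\bar J$, we have $\theta_{j+1}\le\sqrt{\bar J}+\theta_j/2$, and so $\limsup_j\theta_j\le2\sqrt{\bar J}$.

Sum \eqref{eq:onestep} over the block, for the plant and for the copy. The two sums differ only in the term $2\ip c{|z|}$. Since $T\|c\|_{\mathcal Z(P)}^2\le\bar J$,
\[
\sum_{t<T}E\|y_t\|_2^2+\theta_{j+1}^2-\theta_j^2
=\bar J+2\ip c{|z|-|\bar z|}
\le\bar J+4T_0\theta_j\sqrt{\bar J/T}.
\]
Averaging over the blocks gives
\[
\mathcal P(u)\le\Bigl(1+\frac{8T_0}{\sqrt T}\Bigr)\frac{\bar J}T
\le\Bigl(1+\frac1k\Bigr)^2\Bigl(1+\frac3k\Bigr)^2\frac{J^*(0)}T .
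\]
Finally, $(1+1/k)(1+3/k)\le1+7/k$.
\end{proof}

For fixed $k$, Theorem \ref{thm:scheme} bounds the cost of a decision by a polynomial in $N$ and $1/(1-\alpha)$ in Corollary \ref{cor:disc}, and by a polynomial in $N$ and $T_0$ in Corollary \ref{cor:long}. In both counts, the solution $P$ is regarded as given.

\section{Conclusion}\label{sec:concl}

Under Assumptions \ref{ass}, the $H_2$-optimal control problem of CSVIU systems can be solved to any fixed relative accuracy with a number of operations that is polynomial in the dimension and the horizon. The number of nested conditional expectations depends on the accuracy alone. The same construction gives lower bounds on the optimal energy and converges to the unique optimal control. Given a stabilizing Riccati solution, it also covers the discounted and long-run norms.

The exponent of the polynomial grows like $1/\epsilon$, and the sample sizes are far from practical as stated. The paper does not decide whether the cost can be made polynomial in $1/\epsilon$ as well, nor whether the symmetry of the noise can be dropped. Monotonicity cannot be dropped unless $\mathrm{NP}\subseteq\mathrm{BPP}$, by Proposition \ref{prop:hard}.

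\begin{thebibliography}{99}

\bibitem{AK}
{\sc P.~Alimonti and V.~Kann}, {\em Some APX-completeness results for cubic graphs}, Theoret. Comput. Sci., 237 (2000), pp.~123--134.

\bibitem{BJKK}
{\sc C.~Beck, A.~Jentzen, K.~Kleinberg, and T.~Kruse}, {\em Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems}, arXiv preprint (2023).

\bibitem{Bis}
{\sc J.-M. Bismut}, {\em Conjugate convex functions in optimal stochastic control}, J. Math. Anal. Appl., 44 (1973), pp.~384--404.

\bibitem{DVC1}
{\sc J.~B.~R. do~Val and D.~S. Campos}, {\em The $\mathcal H_2$-optimal control problem of CSVIU systems: Discounted, counter-discounted and long-run solutions. Part I: The norm}, arXiv preprint (2021).

\bibitem{DVC2}
{\sc J.~B.~R. do~Val and D.~S. Campos}, {\em The $H_2$-optimal control problem of CSVIU systems: Discounted, counterdiscounted, and long-run solutions}, SIAM J. Control Optim., 60 (2022), no.~4.

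\bibitem{DVS}
{\sc J.~B.~R. do~Val and R.~F. Souto}, {\em Modeling and control of stochastic systems with poorly known dynamics}, IEEE Trans. Automat. Control, 62 (2017), pp.~4467--4482.

\bibitem{FW}
{\sc M.~Frank and P.~Wolfe}, {\em An algorithm for quadratic programming}, Naval Res. Logist. Quart., 3 (1956), pp.~95--110.

\bibitem{GC}
{\sc D.~A. Goldberg and Y.~Chen}, {\em Beating the curse of dimensionality in options pricing and optimal stopping}, arXiv:1807.02227 (2018).

\bibitem{HKLOS}
{\sc N.~Halman, D.~Klabjan, C.-L. Li, J.~Orlin, and D.~Simchi-Levi}, {\em Fully polynomial time approximation schemes for stochastic dynamic programs}, SIAM J. Discrete Math., 28 (2014), pp.~1725--1796.

\bibitem{JL}
{\sc S.~Ji and X.~Liu}, {\em Soft-update MSA for nonconvex stochastic optimal control: Theory and algorithms}, arXiv:2610.30585 (2026).

\bibitem{KMN}
{\sc M.~Kearns, Y.~Mansour, and A.~Y. Ng}, {\em A sparse sampling algorithm for near-optimal planning in large Markov decision processes}, Mach. Learn., 49 (2002), pp.~193--208.

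\bibitem{KSS}
{\sc B.~Kerimkulov, D.~\v{S}i\v{s}ka, and \L.~Szpruch}, {\em A modified MSA for stochastic control problems}, Appl. Math. Optim., 84 (2021), pp.~3417--3436.

\bibitem{Lan}
{\sc G.~Lan}, {\em Complexity of stochastic dual dynamic programming}, Math. Program., 191 (2022), pp.~717--754.

\bibitem{LY}
{\sc M.~Lauri\`ere and J.~Yang}, {\em Dual approaches to stochastic control via SPDEs and the pathwise Hopf formula}, arXiv:2604.08155 (2026).

\bibitem{PND}
{\sc F.~C. Pedrosa, J.~C. Nereu, and J.~B.~R. do~Val}, {\em When control and state variations increase uncertainty: Modeling and stochastic control in discrete time}, Automatica, 123 (2021), p.~109341.

\bibitem{SN}
{\sc A.~Shapiro and A.~Nemirovski}, {\em On complexity of stochastic programming problems}, in Continuous Optimization, Springer, New York, 2005, pp.~111--146.

\bibitem{SDO}
{\sc R.~F. Souto, J.~B.~R. do~Val, and R.~C.~L.~F. Oliveira}, {\em Controlling uncertain stochastic systems: Performance comparisons in a scalar system}, in Proc. IEEE Conference on Decision and Control, 2013, pp.~1886--1891.

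\bibitem{Won}
{\sc W.~M. Wonham}, {\em Optimal stationary control of a linear system with state-dependent noise}, SIAM J. Control, 5 (1967), pp.~486--500.

\bibitem{ZJ}
{\sc J.~Zhang and P.~Jaillet}, {\em Efficient online mirror descent stochastic approximation for multi-stage stochastic programming}, arXiv preprint (2025).

\end{thebibliography}

\end{document}
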